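# On the heat flow of max root functions over convex cones, and the Lee–Yang theorem for $N$-vector ferromagnets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Max polynomial root functions; Hyperbolic polynomials; Conic stability; Heat flow; Lee–Yang theorem

**Abstract.** Burke and Overton found the directions in which a polynomial in one variable can leave a multiple root and remain stable. We use their conditions to study polynomials in several variables that have no zeros in the tube over an open convex cone whose closure contains no line. For every such cone we determine all linear flows on the polynomial ring that preserve this property and do not raise degrees. They include the heat flow of every wave operator whose light cone lies in the closure of the given cone. As a consequence we prove the Lee–Yang theorem for the classical $O(N)$ model with ferromagnetic pair interactions, for every $N\ge2$ and every finite graph. The spins may be uniform on the sphere or have a quartic ($|\varphi|^4$) weight.

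## 1. Introduction

Let $\mathcal P$ be the space of complex polynomials in $z=(z_1,\dots,z_d)$. Let $C\subset\mathbb R^d$ be a nonempty open convex cone whose closure $\overline C$ contains no line, and fix $e\in C$. The *abscissa* relative to $C$ is the max root function

$$\mathbf a(p)=\sup\{f(z)\mid p(z)=0\},\qquad f(z)=\max\{s\in\mathbb R\mid \operatorname{Im}z-se\in\overline C\}.$$

When $d=1$ and $e=1$, this is the usual polynomial abscissa after a quarter turn of the plane. We call $p$ *$C$-stable* if $\mathbf a(p)\le0$, that is, if $p(z)\neq0$ whenever $\operatorname{Im}z\in C$.

The variational theory of max root functions in one variable was developed by Burke and Overton [1], by Burke, Lewis and Overton [2,3], and by Burke and Eaton [4]. It rests on the tangent cone at a multiple root. To first order, a stable deformation of $\sigma^k$ can change only the coefficients of $\sigma^{k-1}$ and $\sigma^{k-2}$, and the second change has a prescribed sign [4, Theorem 3.1]. We use this fact to decide which linear evolutions preserve stability in several variables.

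The real homogeneous $C$-stable polynomials are the hyperbolic polynomials of Gårding [5] whose hyperbolicity cone contains $C$; see also [6]. When $C$ is the orthant, Borcea and Brändén [7] characterized the linear maps that preserve stability, and Wei [8] characterized the generators of semigroups of such maps under degree bounds. For other cones only particular preservers have been available [9]. A lemma of Lieb and Sokal [10] gives the flows $\exp(-t\partial_u\partial_v)$ with $u,v\in\overline C$.

Let $\mathcal Q(C)$ be the set of real symmetric matrices $Q$ that have exactly one positive eigenvalue and satisfy $v^TQv>0$ on $C$. Put

$$\mathcal A(C)=\{A=A^T\in\mathbb R^{d\times d}\mid \operatorname{tr}(AQ)\ge0\ \ \forall\,Q\in\mathcal Q(C)\},\qquad \Delta_A=\sum_{j,k}A_{jk}\partial_j\partial_k .$$

We prove that $\exp(-t\Delta_A)$ preserves $C$-stability for all $t\ge0$ exactly when $A\in\mathcal A(C)$. We then classify all generators on $\mathcal P$ that do not raise degrees. Unless a half-line splits off from $\overline C$, each is the sum of such a term $-\Delta_A$, an affine vector field and a constant. The classification concerns all degrees at once, so it complements the bounded-degree theorem of [8] and does not contain it.

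The cone $\mathcal A(C)$ contains wave operators that are not sums of products $\partial_u\partial_v$. This yields our main application. For all $N\geq2$ and all $J_{ij}\ge0$,

$$\int_{(S^{N-1})^m}\exp\Big(\sum_{i<j}J_{ij}\,\varphi_i\cdot\varphi_j+\sum_i h_i\varphi_i^0\Big)\,d\varphi_1\cdots d\varphi_m\neq0\quad\text{if all }\operatorname{Re}h_i>0, \tag{1}$$

where $\varphi_i^0$ is the first component of $\varphi_i$. The case $N=1$ is the theorem of Lee and Yang [11]. The cases $N=2,3$ follow from work of Suzuki and Fisher, Dunlop and Newman, and Dunlop [12–14]. For larger $N$, Lieb and Sokal [10] allow more general spin distributions than we do. However, they require the coupling of the first components to dominate the *sum* of the other $N-1$ couplings, which excludes (1); see also [15]. We need it to dominate only their *maximum*. We know of no earlier proof of (1) on arbitrary graphs for $N\ge4$.

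The proof that the heat flow preserves stability has three steps. First we pass to real polynomials and use Nuij's smoothing [16] to make the zeros simple. Next we run the flow until two zeros collide. Finally we apply the sign condition at the collision *backward* in time, and find that some zeros were already nonreal. In one variable this kind of argument is familiar from the study of the de Bruijn–Newman constant [17]. In several variables it works because the Hessian of a hyperbolic form at $e$ lies in $\mathcal Q(C)$. It requires no description of the tangent cone to the set of $C$-stable polynomials, and no regularity of that set. The use of colliding roots to bound the order of a generator appears in [8,18].

Section 2 collects classical facts about stable polynomials. Section 3 treats the heat flow, and Section 4 shows that wave operators belong to $\mathcal A(C)$. The classification is in Section 5. The Lee–Yang theorem is proved in Section 6 from the results of Sections 2–4.

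Throughout, $x\cdot y=\sum x_jy_j$ is bilinear and $\partial_v=v\cdot\partial$. The *dual cone* $C^*=\{\xi\mid\xi\cdot v\ge0\ \forall v\in C\}$ has nonempty interior. A nonzero $v\in\overline C$ is *exposed* by $\xi\in C^*$ if $\overline C\cap\xi^\perp=\mathbb R_+v$. The cone $\overline C$ is the closed conic hull of its exposed vectors [19, Section 18]. We often use Hurwitz's theorem: on a connected open set, a locally uniform limit of zero-free holomorphic functions is zero-free or identically zero.

## 2. Stable polynomials over a cone

The facts in this section go back to Gårding [5], Nuij [16] and the Hermite–Biehler theorem (see [6]). We include the short proofs. A $C$-stable form $h$ of degree $k$ has no zero in $C$, since $h(\mathrm iv)=\mathrm i^kh(v)$.

**Lemma 2.1.** *A real quadratic form $z^TQz$ is $C$-stable and positive at $e$ if and only if $Q\in\mathcal Q(C)$. In that case, for every $a\in C$,*

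$$Q=\ell\ell^T-P\quad\text{with}\quad \ell\in C^*,\quad P\succeq0,\quad Pa=0. \tag{2}$$

**Proof.** The form vanishes at $x+\mathrm iv$ exactly when $x^TQv=0$ and $x^TQx=v^TQv$. If $v^TQv>0$, such an $x$ exists exactly when $Q$ has a second positive eigenvalue. Since $C$ is connected, this proves the equivalence.

For (2), set $\ell=Qa/\sqrt{a^TQa}$ and $P=\ell\ell^T-Q$. Then $Pa=0$. On the hyperplane $\ell^\perp$, which is complementary to $a$, the form of $P$ is that of $-Q$ and so is nonnegative. Hence $P\succeq0$. On $C$ we have $(\ell\cdot v)^2\ge v^TQv>0$, and $\ell\cdot a>0$. Thus $\ell\in C^*$. □

In particular, $\xi\eta^T+\eta\xi^T\in\mathcal Q(C)$ for nonzero $\xi,\eta\in C^*$. Therefore $\mathcal Q(C)$ spans the symmetric matrices, and

$$A\in\mathcal A(C)\ \Longrightarrow\ AC^*\subset\overline C. \tag{3}$$

**Lemma 2.2.** *Let $p$ be a real polynomial of degree $n$ with leading form $p_{[n]}$.*

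(i) *If $p$ is $C$-stable, then so is $p_{[n]}$. So is the nonzero homogeneous term of lowest degree in $p(x+\cdot)$, for each $x\in\mathbb R^d$.*

(ii) *If $h$ is a real $C$-stable form of degree $k\ge2$ with $h(e)>0$, then $\nabla^2h(e)\in\mathcal Q(C)$.*

(iii) *The polynomial $p$ is $C$-stable if and only if $p_{[n]}$ has no zero in $C$ and $\sigma\mapsto p(x+\sigma e)$ has only real roots for every $x\in\mathbb R^d$.*

**Proof.** (i) The two forms are the limits of $r^{-n}p(rz)$ as $r\to\infty$ and of $r^{-k}p(x+rz)$ as $r\downarrow0$, where $k$ is the order of $p$ at $x$. Apply Hurwitz's theorem.

(ii) If $\operatorname{Im}z\in C$, the $k$ roots of $\sigma\mapsto h(z+\sigma e)$ lie in the open lower half-plane. The Gauss–Lucas Theorem gives $\partial_eh(z)\ne0$. By repetition,

$$\partial_e^{k-2}h(z)=\tfrac12(k-2)!\,z^T\nabla^2h(e)z$$

is $C$-stable. It is positive at $e$, so Lemma 2.1 applies.

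(iii) Necessity follows from (i) and complex conjugation. For sufficiency, fix $x\in\mathbb R^d$, $v\in C$ and $\varepsilon>0$, and put $v_s=(1-s)e+sv$ for $0\le s\le1$. The polynomials $\sigma\mapsto p(x+\mathrm i\varepsilon e+\sigma v_s)$ have degree $n$ and no real root. At $s=0$ their roots lie in the lower half-plane. By continuity the same holds at $s=1$, so $p(x+\mathrm i(\varepsilon e+v))\ne0$. Every point of $C$ has the form $\varepsilon e+v$. □

**Lemma 2.3.** *Every real $C$-stable polynomial of degree $n\ge1$ is a limit of real polynomials $p$ of degree $n$ such that*

(a) *$p_{[n]}$ has no zero in $C$;*

(b) *$p(x+\sigma e)$ has $n$ distinct real roots for every $x\in e^\perp$;*

(c) *$p_{[n]}(x+\sigma e)$ has $n$ distinct real roots for every nonzero $x\in e^\perp$.*

**Proof.** Take $\eta_0\in\operatorname{int}C^*$ and $\delta>0$. The matrix $I+\delta e\eta_0^T$ maps $\overline C\setminus\{0\}$ into $C$. Composing the given polynomial with it produces a real $C$-stable polynomial $g$ whose leading form has no zero in $\overline C\setminus\{0\}$. Let $\eta_1,\dots,\eta_{d-1}$ be a basis of $e^\perp$, and set

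$$p=(1+\varepsilon\partial_e)^n\prod_{j=1}^{d-1}\big(1+\varepsilon(\eta_j\cdot z)\partial_e\big)^n\,g .$$

By compactness, (a) holds for small $\varepsilon>0$.

On a line $x+\sigma e$, each factor acts as $1+s\,d/d\sigma$ with $s$ real. If $s\ne0$, this operator keeps all roots real and lowers the multiplicity of each root by one. The new roots are simple, because the logarithmic derivative of a real-rooted polynomial is strictly decreasing between its poles. This gives (b).

The leading form of $p$ is obtained by applying the product over $j$ to $g_{[n]}$. For nonzero $x\in e^\perp$ some $\eta_j\cdot x$ is nonzero, which gives (c). Let $\varepsilon\downarrow0$ and then $\delta\downarrow0$. □

**Lemma 2.4.** *Let $p=p_1+\mathrm ip_2$ be $C$-stable, with $p_1,p_2$ real. Then $p_1(z)+wp_2(z)$ is stable for the cone $C\times(0,\infty)$.*

**Proof.** Put $\bar p=p_1-\mathrm ip_2$, and let $z=x+\mathrm iv$ with $v\in C$. The roots of $\sigma\mapsto p(x+\sigma v)$ lie in the closed lower half-plane, so $|p(z)|\ge|p(\bar z)|=|\bar p(z)|$. Now

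$$2(p_1+wp_2)=(1-\mathrm iw)p+(1+\mathrm iw)\bar p,$$

and $|1-\mathrm iw|>|1+\mathrm iw|$ when $\operatorname{Im}w>0$. □

## 3. The heat flow

**Theorem 3.1.** *If $A\in\mathcal A(C)$ and $t\ge0$, then $\exp(-t\Delta_A)$ maps $C$-stable polynomials to $C$-stable polynomials.*

**Proof.** First let $p$ be real and of degree $n\ge2$. (Polynomials of lower degree are fixed by the flow.) The flow is invertible, so Hurwitz's theorem allows us to approximate both $p$ and $A$. We may thus assume that $p$ has properties (a)–(c) of Lemma 2.3. Replacing $A$ by $A+\varepsilon ee^T$, we may also assume that

$$\operatorname{tr}(AQ)>0\qquad\text{for all }Q\in\mathcal Q(C). \tag{4}$$

Set $p_t=\exp(-t\Delta_A)p$. All the $p_t$ have the same leading form, so (a) and (c) hold for every $t$. Let $I$ be the set of $t\ge0$ for which (b) holds. By Lemma 2.2(iii), it suffices to show that $I=[0,\infty)$.

The set $I$ contains $0$ and is open in $[0,\infty)$. Indeed, let $(x,s)$ range over the unit sphere of $e^\perp\times\mathbb R$, and consider

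$$\sigma\mapsto s^np_t\big((x+\sigma e)/s\big),$$

read as $p_{[n]}(x+\sigma e)$ when $s=0$. These real polynomials depend continuously on $(t,x,s)$ and have the fixed leading coefficient $p_{[n]}(e)$. For $t\in I$ they all have simple real roots, by (b) and (c). By compactness this persists for nearby $t$.

Suppose that $t_0>0$ is the least time outside $I$. By continuity, $p_{t_0}$ has only real roots on each line $x+\sigma e$. Hence it is $C$-stable, by Lemma 2.2(iii). One of these roots is multiple; let it occur at $x_0\in\mathbb R^d$.

Let $h$ be the term of lowest degree in $p_{t_0}(x_0+\cdot)$, and let $k=\deg h$. By Lemma 2.2(i), $h$ is $C$-stable, so $h(e)\ne0$. Therefore $k$ is the multiplicity of the root, and $k\ge2$. After multiplying $p$ by a real constant we have $h(e)=1$. Lemma 2.2(ii) and (4) give

$$\omega=(\Delta_Ah)(e)=\operatorname{tr}\big(A\nabla^2h(e)\big)>0. \tag{5}$$

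Now go backward in time. For $0<\tau<t_0$ we have $p_{t_0-\tau}=\exp(\tau\Delta_A)p_{t_0}$. As $\tau\downarrow0$,

$$\tau^{-k/2}p_{t_0-\tau}(x_0+\sqrt\tau z)=\exp(\Delta_A)\Big[\tau^{-k/2}p_{t_0}(x_0+\sqrt\tau\,\cdot)\Big](z)\longrightarrow(\exp(\Delta_A)h)(z).$$

Put $z=\sigma e$. The left side has only real roots, because $t_0-\tau\in I$. The same is then true of the limit

$$(\exp(\Delta_A)h)(\sigma e)=\sigma^k+\omega\sigma^{k-2}+\cdots .$$

But the squares of the roots of this polynomial sum to $-2\omega$, which is negative by (5). This contradiction proves the real case.

Now let $p=p_1+\mathrm ip_2$ be complex, and put $C'=C\times(0,\infty)$. Let $Q\in\mathcal Q(C')$ have leading $d\times d$ block $Q_1$. Set the last variable in the form of $Q$ equal to $\mathrm i\varepsilon$, and let $\varepsilon\downarrow0$. Then $z^TQ_1z$ is $C$-stable or zero, and it is nonnegative on $C$. Hence $Q_1\in\mathcal Q(C)\cup\{0\}$, and so $A\oplus0\in\mathcal A(C')$. Apply the real case to the polynomial $p_1+wp_2$ of Lemma 2.4, and set $w=\mathrm i$. □

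## 4. Wave operators

The next result supplies elements of $\mathcal A(C)$ for every cone.

**Proposition 4.1.** *Let $A=aa^T-S$ with $a\in\overline C$ and $S\succeq0$. If $\xi^TA\xi\ge0$ for all $\xi\in C^*$, then $A\in\mathcal A(C)$.*

**Proof.** Replacing $a$ by $a+\varepsilon e$ preserves the hypotheses, and $\mathcal A(C)$ is closed. So we may assume that $a\in C$. Given $Q\in\mathcal Q(C)$, decompose it as in (2) using this $a$. Since $Pa=0$ and $\ell\in C^*$,

$$\operatorname{tr}(AQ)=\ell^TA\ell-\operatorname{tr}(AP)=\ell^TA\ell+\operatorname{tr}(SP)\ge0.\qquad\square$$

Write points of $\mathbb C^N$ as $z=(z^0,z^\perp)\in\mathbb C\times\mathbb C^{N-1}$, and put

$$G=\operatorname{diag}(1,-1,\dots,-1),\qquad q(z)=z^TGz,\qquad \Lambda=\{v\in\mathbb R^N\mid v^0>|v^\perp|\}.$$

**Example 1** (*Orthant and light cone*)**.** For the orthant, (2) shows that the matrices in $\mathcal Q(C)$ have nonnegative entries. Together with (3), this shows that $\mathcal A(C)$ consists of the symmetric matrices with nonnegative entries. In this case the condition in (3) is sufficient, and $\mathcal A(C)$ is generated by the matrices $uv^T+vu^T$ with $u,v\in\overline C$.

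Both statements fail for $\Lambda$ when $N\ge3$, because $\operatorname{tr}G=2-N<0$. The identity matrix maps $\Lambda^*=\overline\Lambda$ into $\overline\Lambda$, but it pairs negatively with $G\in\mathcal Q(\Lambda)$. Also, $G\in\mathcal A(\Lambda)$ by Proposition 4.1, while every $uv^T+vu^T$ with $u,v\in\overline\Lambda$ has nonnegative trace.

**Remark 1.** In [10] exponentials are obtained as limits of products of polynomial preservers. For wave operators the corresponding factors $1-\varepsilon\Delta_A$ need not preserve stability. Let $C=\Lambda\times\Lambda$ with $N\ge3$, and let $\xi^TA\xi=q(\xi_1+\xi_2)$, so that Proposition 4.1 applies. For the stable polynomial $p=q(z_1)q(z_2)$,

$$\Delta_Ap=2N\big(q(z_1)+q(z_2)\big)+8z_1^TGz_2 .$$

This form is positive definite on the plane $z_1^\perp=z_2^\perp=0$, so it is not $C$-stable. By Lemma 2.2(i), neither is $p-\varepsilon\Delta_Ap$, for any $\varepsilon>0$.

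## 5. Tangent conditions and generators

We say that $v\in\overline C$ *splits off* if there is a linear form $\ell$ with $\ell(v)=1$ and $\overline C=\mathbb R_+v+(\overline C\cap\ker\ell)$. Every extreme ray other than $\mathbb R_+v$ then lies in $\ker\ell$. Choose one vector $v_j$, with its form $\ell_j$, on each ray that splits off. Then $\ell_j(v_k)=\delta_{jk}$, so there are $r\le d$ of them. For the orthant $r=d$. For an indecomposable cone of dimension at least two, $r=0$.

If a linear map $L:\mathcal P\to\mathcal P$ does not raise degrees, then $\exp(tL)$ is defined on each space of polynomials of bounded degree, and hence on $\mathcal P$.

**Theorem 5.1.** *Let $L:\mathcal P\to\mathcal P$ be linear with $\deg Lp\le\deg p$ for all $p$. Then $\exp(tL)$ preserves $C$-stability for all $t\ge0$ if and only if*

$$L=c+(Bz+b)\cdot\partial-\Delta_A-\sum_{j=1}^r\alpha_j\big(\ell_j(z)-s_j\big)^2\partial_{v_j}^2, \tag{6}$$

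*where $c\in\mathbb C$, $\operatorname{Im}b\in\overline C$, $A\in\mathcal A(C)$, $\alpha_j\ge0$, $s_j\in\mathbb R$, and $B$ is a real matrix with $\exp(tB)C\subset C$ for all $t\ge0$.*

The proof uses two lemmas. The first is the part of the tangent cone formula of [1] that we need; compare [4, Theorem 3.1].

**Lemma 5.2.** *Let $g(t,\sigma)$ be holomorphic near $(0,0)$, with $g(0,\sigma)=u\sigma^k+O(\sigma^{k+1})$, $u\ne0$ and $k\geq1$. Suppose that $g(t,\sigma)\ne0$ when $t>0$ and $\operatorname{Im}\sigma>0$. Put $\omega=\partial_tg(0,0)/u$. Then $\operatorname{Im}\omega\ge0$ if $k=1$, $\omega\le0$ if $k=2$, and $\omega=0$ if $k\ge3$.*

**Proof.** As $t\downarrow0$, we have $t^{-1}g(t,t^{1/k}\sigma)\to u(\sigma^k+\omega)$ locally uniformly. By Hurwitz's theorem, $\sigma^k+\omega$ has no root in the open upper half-plane. This settles $k=1$. For $k\ge2$ the roots sum to zero, so they are all real, which gives the other two cases. □

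**Lemma 5.3.** *Let $A(x)=A_0+A_1(x)+T(x,x)$, where $A_1$ is linear, $T$ is symmetric bilinear, and all values are real symmetric matrices. Suppose that $A(x)\in\mathcal A(C)$ for all $x\in\mathbb R^d$, and that*

$$A_1(v)\xi=0,\quad T(x,v)\xi=0\qquad\text{whenever } x\in\mathbb R^d,\ v\in\overline C,\ \xi\in C^*,\ \xi\cdot v=0. \tag{7}$$

*Then $A(x)=A+\sum_j\alpha_j(\ell_j(x)-s_j)^2v_jv_j^T$ with $A\in\mathcal A(C)$, $\alpha_j\ge0$ and $s_j\in\mathbb R$.*

**Proof.** The case $d=1$ is clear, so let $d\ge2$. Scaling $x$ shows that $T(x,x)\in\mathcal A(C)$.

Let $v$ be exposed by $\xi$. By (3) and (7), $T(v,v)$ maps $C^*$ into $\overline C\cap\xi^\perp=\mathbb R_+v$. Hence

$$T(v,v)=\alpha(v)vv^T\qquad\text{with }\alpha(v)\ge0. \tag{8}$$

Next we show that $T(x,x)\succeq0$. Take a compact base of $\overline C$ in an affine hyperplane, and enclose it in the ellipsoid of least volume in that hyperplane. By John's theorem [20], the contact points span $\mathbb R^d$. The cone over the ellipsoid is the forward cone of a nonsingular $Q_0\in\mathcal Q(C)$. Each contact point $v$ satisfies $v^TQ_0v=0$ and is exposed by $Q_0v$.

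The quadratic form $x\mapsto\operatorname{tr}(T(x,x)Q_0)$ is nonnegative, and by (8) it vanishes at the contact points. It therefore vanishes identically. For $y\in\mathbb R^d$ and small $\varepsilon>0$ we have $Q_0+\varepsilon yy^T\in\mathcal Q(C)$. It follows that

$$y^TT(x,x)y\ge0\qquad\text{for all }x,y\in\mathbb R^d .$$

If $v$ is exposed and $y\cdot v=0$, this nonnegative form in $x$ vanishes at $v$, by (8). Hence $y^TT(x,v)y=0$ for all $x$. Let $w$ be an exposed vector that is not a multiple of $v$. The form $y\mapsto y^TT(w,v)y$ vanishes on both $v^\perp$ and $w^\perp$, so $T(w,v)=\beta(vw^T+wv^T)$ for some $\beta$. If $\xi$ exposes $v$, then (7) gives $\beta(\xi\cdot w)v=0$, and $\xi\cdot w>0$. Thus

$$T(w,v)=0. \tag{9}$$

Suppose that $\alpha(v)>0$. By (9), $v$ lies outside the span of the other exposed rays. Since $\overline C$ is the closed conic hull of its exposed vectors, $v$ splits off. Let $\mathcal J$ index the $v_j$ that arise in this way. Put $\alpha_j=\alpha(v_j)$ for $j\in\mathcal J$, and $\alpha_j=s_j=0$ otherwise. Then

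$$T(x,x')=\sum_{j\in\mathcal J}\alpha_j\ell_j(x)\ell_j(x')v_jv_j^T,$$

because by (8) and (9) the two sides agree on pairs of exposed vectors, and these vectors span $\mathbb R^d$.

It remains to find $A_1$. If $v$ is exposed and $\alpha(v)=0$, then $A_0+sA_1(v)\in\mathcal A(C)$ for all real $s$. Since $\mathcal Q(C)$ spans the symmetric matrices, $A_1(v)=0$. For $j\in\mathcal J$, the cone $C^*\cap v_j^\perp$ is dual to $\overline C\cap\ker\ell_j$, so it spans $v_j^\perp$. By (7), $A_1(v_j)=-2\alpha_js_jv_jv_j^T$ for some real $s_j$. Completing the squares gives the stated formula, with constant term $A=A(\sum_js_jv_j)\in\mathcal A(C)$. □

**Proof of Theorem 5.1.** *Sufficiency.* By the Lie product formula and Hurwitz's theorem, we may treat the terms of (6) separately. The first-order term generates the substitutions

$$z\mapsto\exp(tB)z+\int_0^t\exp(sB)b\,ds,$$

which map the tube $\{\operatorname{Im}z\in C\}$ into itself. The term $-\Delta_A$ is covered by Theorem 3.1.

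For a term of the last sum, use the coordinate $w=\ell_j(z)-s_j$ together with coordinates on $\ker\ell_j$. The tube is then a product, with one factor $\{\operatorname{Im}w>0\}$. After rescaling time, the flow multiplies $w^k$ by $\exp(-tk(k-1))$. For stable $p$ and $\varepsilon>0$, on the tube,

$$\operatorname{Im}(\partial_wp/p)\le0<\operatorname{Im}(-1/(\varepsilon w)).$$

So $1+\varepsilon w\partial_w$ preserves stability, as do positive dilations of $w$. With $\varepsilon=\sqrt{2t/M}$, we have $[(1+\varepsilon k)\exp(-\varepsilon k)]^M\to\exp(-tk^2)$ as $M\to\infty$. Hence the flow is a limit of products of these preservers.

*Necessity.* Taylor's formula gives

$$L=\sum_\gamma a_\gamma(z)\partial^\gamma,\qquad a_\gamma(\zeta)=\frac1{\gamma!}\big(L(z-\zeta)^\gamma\big)(\zeta),\qquad\deg a_\gamma\le|\gamma|.$$

We apply Lemma 5.2 to $g(t,\sigma)=(\exp(tL)p)(\zeta+\sigma e)$, for various stable $p$ and zeros $\zeta$ with $\operatorname{Im}\zeta\in\overline C$.

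First let $\zeta=x$ be real and $p(z)=h(z-x)$, where $h$ is a stable form of degree $k$. Products of $k$ nonzero linear forms from $C^*$ are stable and span all forms of degree $k$. So the case $k\ge3$ gives $a_\gamma=0$ for $|\gamma|\ge3$. Thus

$$Lp=cp+(Bz+b)\cdot\nabla p-\operatorname{tr}\big(A(z)\nabla^2p\big),$$

with $A(z)$ symmetric and of degree at most two. The case $k=2$ gives $\operatorname{tr}(A(x)Q)\ge0$ for all $Q\in\mathcal Q(C)$. Hence $A(x)$ is real and lies in $\mathcal A(C)$. The case $k=1$ gives $\operatorname{Im}(Bx+b)\in\overline C$ for all real $x$. As $\overline C$ contains no line, $B$ is real and $\operatorname{Im}b\in\overline C$.

Now let $\zeta=x+\mathrm iv$ with $v\in\overline C$, and let $\xi\in C^*$ be nonzero with $\xi\cdot v=0$. For $\eta\in C^*$ and $\operatorname{Im}w<0$, the polynomial

$$p(z)=\big(\xi\cdot(z-\zeta)\big)\Big(1+\frac wM\,\eta\cdot(z-\zeta)\Big)^M$$

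is stable once $M\operatorname{Im}(1/w)>\eta\cdot v$. Lemma 5.2 with $k=1$ yields

$$\xi\cdot(Bv+\operatorname{Im}b)-2\operatorname{Im}\big(w\,\eta^TA(\zeta)\xi\big)\ge0. \tag{10}$$

Taking $\eta=0$ and scaling $v$ gives $\xi\cdot Bv\ge0$. By [21], this inequality for all such pairs $(v,\xi)$ is equivalent to $\exp(tB)\overline C\subset\overline C$ for all $t\ge0$. The same inclusion then holds for the interior $C$.

Since $\operatorname{Re}w$ is arbitrary, (10) also forces $\eta^TA(\zeta)\xi$ to be real for every $\eta\in C^*$. In the notation of Lemma 5.3, $\operatorname{Im}A(\zeta)=A_1(v)+2T(x,v)$. So (7) holds, and that lemma gives (6). □

**Corollary 5.4.** *Let $L$ be linear and not raise degrees. Then $t\mapsto\mathbf a(\exp(tL)p)$ is nonincreasing for every nonzero $p$ if and only if $L$ has the form (6) with $Be=0$ and all $\alpha_j=0$.*

**Proof.** We have $\mathbf a(p)\le s$ exactly when $p(\cdot+\mathrm ise)$ is $C$-stable. So monotonicity means that, for every real $s$, replacing $z$ by $z+\mathrm ise$ in the coefficients of $L$ gives an operator of the form (6). Since $\ell_j(e)>0$, the second-order coefficients stay real only if all $\alpha_j=0$. The condition $\operatorname{Im}b+sBe\in\overline C$ holds for all $s$ only if $Be=0$. Conversely, under these two conditions the coefficients do not change. □

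## 6. The Lee–Yang theorem for vector spins

Fix $N\ge2$ and put

$$\Omega=\{h\in\mathbb C^N\mid \operatorname{Re}h^0>|\operatorname{Im}h^\perp|\}.$$

Under the substitution

$$h=(-\mathrm iz^0,z^\perp), \tag{11}$$

the set $\Omega$ becomes the tube over $\Lambda$, the form $h\cdot h$ becomes $-q(z)$, and the Laplacian $\Delta_h$ becomes $-\Delta_G$. If $v\in\Lambda$ and $q(x+\mathrm iv)$ is real, then $x^TGv=0$, and so $q(x+\mathrm iv)=q(x)-q(v)<0$. Consequently

$$1+h\cdot h/\rho\ne0\qquad\text{for }h\in\Omega,\ \rho>0. \tag{12}$$

We call a positive measure $\mu$ on $\mathbb R^N$ *admissible* if it has the following two properties.

(A) $\int\exp(b|\varphi|^2)\,d\mu<\infty$ for every $b$.

(B) For every $b\ge0$ there are $c>0$ and $\rho_k>0$, with $\sum_k1/\rho_k<\infty$, such that

$$\int\exp(h\cdot\varphi-b|\varphi|^2)\,d\mu(\varphi)=c\prod_k\big(1+h\cdot h/\rho_k\big).$$

The passage from the sphere to the quartic weight goes back to [13]. Here both cases can be checked directly.

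**Lemma 6.1.** *The uniform measure on $S^{N-1}$ is admissible. So is $\exp(-\lambda|\varphi|^4+\nu|\varphi|^2)\,d\varphi$, for every $\lambda>0$ and $\nu\in\mathbb R$.*

**Proof.** Property (A) is clear. Up to constants, both families are closed under multiplication by $\exp(-b|\varphi|^2)$, so we may take $b=0$ in (B). For the sphere, (B) is the product formula for the Bessel function of order $N/2-1$. Its positive zeros are simple and are the numbers $\sqrt{\rho_k}$ [22, Chapter XV].

For the quartic weight, put $\varepsilon=\sqrt{2\lambda/M}$, $\kappa=M\varepsilon-\nu$ and $P_M(h)=(1+\varepsilon\,h\cdot h)^M$. For large $M$ we have $\kappa>0$, and Gaussian integration gives

$$\int P_M(\varphi)\exp(h\cdot\varphi-\kappa|\varphi|^2)\,d\varphi=\Big(\frac\pi\kappa\Big)^{N/2}\exp\Big(\frac{h\cdot h}{4\kappa}\Big)\Big(\exp\Big(\frac{\Delta_h}{4\kappa}\Big)P_M\Big)\Big(\frac h{2\kappa}\Big).$$

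The right side has no zero in $\Omega$, by (12), Theorem 3.1 and the inclusion $G\in\mathcal A(\Lambda)$.

As $M\to\infty$, the weight $P_M(\varphi)\exp(-\kappa|\varphi|^2)$ tends to the quartic weight. Since $u-\log(1+u)\ge u^2/(2+2u)$ for $u\ge0$, it is at most

$$\exp\big(\nu|\varphi|^2-\lambda|\varphi|^4/(1+\varepsilon_0|\varphi|^2)\big)\qquad\text{when }\varepsilon\le\varepsilon_0 .$$

This bound has Gaussian decay if $\varepsilon_0$ is small. By dominated convergence and Hurwitz's theorem, the Laplace transform of the quartic weight has no zero in $\Omega$.

By rotation invariance this transform equals $F(h\cdot h)$, where $F$ is entire of order at most $2/3$. We have $F(0)>0$ and $F(s^2)\ne0$ for $\operatorname{Re}s>0$. So all zeros of $F$ are negative, and Hadamard's factorization theorem gives (B). □

**Theorem 6.2.** *Let $\mu_1,\dots,\mu_m$ be admissible measures on $\mathbb R^N$. For $i<j$, let $K_{ij}$ be a real $(N-1)\times(N-1)$ matrix whose operator norm satisfies $\|K_{ij}\|\le J_{ij}$. Then*

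$$Z(h)=\int\exp\Big(\sum_{i<j}\big(J_{ij}\varphi_i^0\varphi_j^0+\varphi_i^\perp\cdot K_{ij}\varphi_j^\perp\big)+\sum_ih_i\cdot\varphi_i\Big)\prod_id\mu_i(\varphi_i)$$

*has no zero in $\Omega^m$. In particular, taking $K_{ij}=J_{ij}I$ and $h_i^\perp=0$ gives (1).*

**Proof.** The unit ball of the operator norm is the convex hull of the orthogonal group. So $K_{ij}=\sum_k\theta_{ijk}R_{ijk}$, a finite sum with $R_{ijk}$ orthogonal, $\theta_{ijk}\ge0$ and $\sum_k\theta_{ijk}=J_{ij}$. Put $J_{ji}=J_{ij}$ and $b_i=\frac12\sum_{j\ne i}J_{ij}$. Completing squares, we write the pair interaction as $H(\varphi)-\sum_ib_i|\varphi_i|^2$, where

$$H(\varphi)=\frac12\sum_{i<j}\sum_k\theta_{ijk}\Big[(\varphi_i^0+\varphi_j^0)^2+|\varphi_i^\perp+R_{ijk}\varphi_j^\perp|^2\Big].$$

Let $\Phi$ be the Laplace transform of $\tilde\mu=\prod_i\exp(-b_i|\varphi_i|^2)\mu_i$, and expand $\exp H(\varphi)=\sum_\gamma c_\gamma\varphi^\gamma$. As in [10], we regard the interaction as a differential operator. By (A),

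$$Z=\sum_\gamma c_\gamma\partial^\gamma\Phi=\exp(H(\partial_h))\,\Phi .$$

Make the substitution (11) at each site. Then $\Omega^m$ becomes the tube over $\Lambda^m$, and $H(\partial_h)$ becomes $-\Delta_A$, where

$$\xi^TA\xi=\frac12\sum_{i<j}\sum_k\theta_{ijk}\Big[(\xi_i^0+\xi_j^0)^2-|\xi_i^\perp+R_{ijk}\xi_j^\perp|^2\Big].$$

Each bracket has the form $(a\cdot\xi)^2-\xi^TS\xi$ with $a\in\overline\Lambda^{\,m}$ and $S\succeq0$. By the triangle inequality it is nonnegative on the dual cone $\overline\Lambda^{\,m}$. Hence $A\in\mathcal A(\Lambda^m)$ by Proposition 4.1.

Let $\Phi_M$ be the polynomial obtained from $\Phi$ by keeping the first $M$ factors in each of the products (B). It has no zero in $\Omega^m$, by (12). By Theorem 3.1, neither does $Z_M=\exp(H(\partial_h))\Phi_M$.

It remains to let $M\to\infty$. The Taylor coefficients of $\Phi_M$ at $h=0$ are nonnegative and increase to those of $\Phi$. Suppose that all coordinates of $h$ have modulus at most $s$, and let $\mathbf s=(s,\dots,s)$. Then

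$$|\partial^\gamma(\Phi-\Phi_M)(h)|\le\partial^\gamma(\Phi-\Phi_M)(\mathbf s)\le\partial^\gamma\Phi(\mathbf s),$$

and the middle term tends to zero. Moreover, for some constant $b$,

$$\sum_\gamma|c_\gamma|\,\partial^\gamma\Phi(\mathbf s)\le\int\exp(b|\varphi|^2+\mathbf s\cdot\varphi)\,d\tilde\mu<\infty .$$

By dominated convergence, $Z_M\to Z$ locally uniformly. Since $Z>0$ at real points, Hurwitz's theorem shows that $Z$ has no zero in $\Omega^m$. □

**Remark 2.** The condition on the couplings is sharp. Take two spins on the sphere with couplings $(tJ,tK)$, where $J$ and $K$ are real. Suppose that $Z$ has no zero in $\Omega^2$ for all small $t>0$. Let $\xi_1,\xi_2\in\Lambda$ satisfy $q(\xi_i)=\rho_1$. In the coordinates (11), at $t=0$, the lowest term of $Z$ at the point $(G\xi_1,G\xi_2)$ is a nonzero multiple of $(\xi_1\cdot z_1)(\xi_2\cdot z_2)$. Lemma 5.2 with $k=2$ gives

$$J\xi_1^0\xi_2^0\ge\xi_1^\perp\cdot K\xi_2^\perp .$$

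As the $\xi_i$ range over all directions in $\Lambda$, it follows that $\|K\|\le J$.

The classical argument of Lee and Yang now excludes a singularity of the pressure at any nonzero field.

**Corollary 6.3.** *Consider the isotropic nearest-neighbor ferromagnet on $\mathbb Z^k$, with spins in $\mathbb R^N$ distributed according to one of the measures of Lemma 6.1, in a uniform field $(h,0,\dots,0)$. At every temperature, the pressure extends from $h>0$ to a holomorphic function on $\operatorname{Re}h>0$.*

**Proof.** For real $h$ the pressure is the finite limit of $|V|^{-1}\log Z_V(h)$ along growing cubes $V$ with free boundary conditions. By Theorem 6.2, $Z_V^{1/|V|}$ has a zero-free holomorphic branch on $\operatorname{Re}h>0$ that is positive on the real axis. These branches are locally uniformly bounded, because $|Z_V(h)|\le Z_V(\operatorname{Re}h)$ and $\log Z_V$ is convex on the real axis. By the theorems of Vitali and Hurwitz they converge to a zero-free holomorphic function. Its logarithm extends the pressure. □
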